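# The hole probability for Gaussian polynomials with nearly uniform zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian polynomials of large degree $N$ whose mean density of zeros is within a factor $1\pm e^{-k}$ of that of the SU(2) polynomial. We ask how likely they can be to have no zeros in a fixed disk of radius $r$. For $k\ge 2\log N$ the largest possible probability is $\exp(-\Theta(N\min(k,N)))$. For independent coefficients and $\log N\ll k\ll N$ it is $\exp(-(J(r)+o(1))N^{3/2}k^{1/2})$, with $J(r)$ explicit. For $k=\kappa N$ we find the critical value $\kappa_r$: above it all these polynomials have the SU(2) hole exponent, and below it some do not.

## 1. Introduction and Notation

This paper determines how much of the SU(2) hole estimate survives when the mean distribution of zeros is only approximately uniform. The Gaussian random SU(2) polynomial is
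$$\psi_N=\sum_{j=0}^N\alpha_je_j,\qquad e_j(z)=\sqrt{\tbinom Nj}\,z^j,$$
where the $\alpha_j$ are independent standard complex Gaussians. Its mean distribution of zeros is $N\sigma$, where $\sigma$ is the Fubini–Study probability measure on $\mathbb{CP}^1$. By Calabi's rigidity theorem [C], [S], any Gaussian polynomial with this mean has the same random zero set in law. Sodin [S, §3] asked for a quantitative form of this rigidity.

A hole is the event that a given disk contains no zeros. Using the method of Sodin and Tsirelson [ST], Zrebiec [Z1] showed that for $\psi_N$ its probability lies between $e^{-CN^2}$ and $e^{-cN^2}$. He proved the same upper bound for deviations of order $N$ in the number of zeros. These results were extended to several variables [Z2] and to positive line bundles [SZZ]. Zeitouni and Zelditch [ZZ] proved a large deviation principle. Zhu [Zh] computed the exact hole exponent, following Nishry's work [N] on the flat model. In all of these results the Gaussian measure comes from an $L^2$ inner product. When only the approximate density of zeros is known, the best bound we are aware of is Sodin's general estimate [S], which gives $e^{-cN}$.

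Here a *Gaussian polynomial* is $f=\sum_{j=0}^N\beta_je_j$, where the $\beta_j$ are complex linear combinations of independent standard complex Gaussians, not all zero. Let $Z_f$ be the counting measure of its $N$ zeros on $\mathbb{CP}^1$. Let $\Xi_r$ be the number of zeros in the open disk $B(0,r)$, and put $Hole_r=\{\Xi_r=0\}$. We call $f$ **$\varepsilon$-uniform** if
$$(1-\varepsilon)N\sigma\le \mathbb E Z_f\le(1+\varepsilon)N\sigma .$$
The first result gives the order of the decay.

**Theorem 1.1.** *Let $r,\Delta>0$. There are $c,C>0$ such that the following hold for all large $N$ and all $k\ge2\log N$.*

*(i) Every $e^{-k}$-uniform $f$ satisfies*
$$\mathrm{Prob}\Big(\Big|\Xi_r-\frac{Nr^2}{1+r^2}\Big|\ge\Delta N\Big)\le e^{-cN\min(k,N)}.$$

*(ii) Some $e^{-k}$-uniform $f$ satisfies $\mathrm{Prob}(Hole_r)\ge e^{-CN\min(k,N)}$.*

A hole is a deviation with $\Delta=r^2/(1+r^2)$, so the two bounds match. Thus Zrebiec's upper bound holds throughout the class exactly when the error is exponentially small.

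To state the sharp constants, put
$$g(x)=2x\log r-x\log x-(1-x)\log(1-x),\qquad g^+=\max(g,0),$$
$$I(r)=\int_0^1g^+(x)\,dx,\qquad J(r)=\frac1{\pi\sqrt2}\int_0^1\frac{g^+(x)\,dx}{\sqrt{x(1-x)}}.$$
Zhu's theorem says that the hole probability of $\psi_N$ is $e^{-(I(r)+o(1))N^2}$. For $r\ge1$ we have $I(r)=\frac12+\log r$ and $J(r)=2^{-1/2}\log(4r/e)$.

**Theorem 1.2.** *Fix $r>0$, and let $k=k_N$ satisfy $k/\log N\to\infty$ and $k/N\to0$. The supremum of $\mathrm{Prob}(Hole_r)$ over the $e^{-k}$-uniform polynomials with independent coefficients is*
$$\exp\big(-(J(r)+o(1))N^{3/2}k^{1/2}\big).$$

Finally we find the accuracy needed to determine Zhu's exponent. The function $g$ is concave, and $\{g\ge0\}$ is an interval $[0,x_r]$. We have $x_r<\frac12$ exactly when $r<\frac12$. Put
$$\Lambda(s)=\tfrac{1+s}2\log(1+s)+\tfrac{1-s}2\log(1-s),$$
$$s_r=\begin{cases}2\sqrt{x_r(1-x_r)},&r<\frac12,\\ 1,&r\ge\frac12,\end{cases}\qquad \kappa_r=\Lambda(s_r).$$
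In particular $\kappa_r=\log2$ for $r\ge\frac12$.

**Theorem 1.3.** *Fix $r,\kappa>0$.*

*(i) If $\kappa>\kappa_r$, then $\mathrm{Prob}(Hole_r)=e^{-(I(r)+o(1))N^2}$ uniformly over all $e^{-\kappa N}$-uniform $f$.*

*(ii) If $\kappa<\kappa_r$, there is $c>0$ such that, for all large $N$, some $e^{-\kappa N}$-uniform $f$ with independent coefficients has $\mathrm{Prob}(Hole_r)\ge e^{-(I(r)-c)N^2}$.*

*(iii) If $\kappa<\kappa_r$ and $r\ge1$, then for all large $N$ some $e^{-\kappa N}$-uniform $f$ has $\mathrm{Prob}(Hole_r)=0$.*

In [Z1], the universal behavior of Szegő kernels is suggested as a route to the rate $N^2$ in general. Near-diagonal behavior alone cannot give this rate. For $k=\log^2N$, Lemma 2.2 shows that the example in Theorem 1.1 has the SU(2) kernel, up to $O(N^{-\infty})$, at all distances $O(\sqrt{\log N/N})$. Yet its hole probability is at least $e^{-CN\log^2N}$. So the decay far from the diagonal used in [SZZ] cannot simply be omitted.

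The use of nearly independent values in Lemma 3.1 comes from [SZZ]. Lemma 3.2 is a form of the determinant method of [N] and [Zh]. Lemma 4.1 uses Carathéodory's theorem as in the usual proof of Tchakaloff's quadrature theorem. The relation $s=2\sqrt{x(1-x)}$ is familiar from Rakhmanov's work [R] on polynomials bounded on an equally spaced grid.

Throughout, $N$ is large. Positive constants $c,C$ may depend on fixed parameters, but not on $N$, $k$ or $f$.

## 2. SU(2) Invariance and the covariance kernel

Give the polynomials of degree at most $N$ the inner product for which the $e_j$ are orthonormal. The group SU(2) acts unitarily and rotates the zeros. It preserves $\sigma$, the law of $\psi_N$, and the chordal distance
$$d(z,w)=\frac{|z-w|}{\sqrt{(1+|z|^2)(1+|w|^2)}}.$$
Put
$$\tilde f(z)=\frac{f(z)}{(1+|z|^2)^{N/2}},\qquad K(z,w)=\mathbb E\,\tilde f(z)\overline{\tilde f(w)},\qquad Q(z)=K(z,z).$$
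Let $K_0$ be the kernel of $\psi_N$, so that $|K_0|=(1-d^2)^{N/2}$. The functions $|\tilde f|$, $Q$ and $|K-K_0|$ extend to the sphere, and SU(2) acts on them by rotation.

Let $\mathcal D=(1+|z|^2)^2\partial_z\partial_{\bar z}$ be the Laplacian of the unit sphere. The Poincaré–Lelong and Edelman–Kostlan formulas (see [S]) read
$$Z_f=(N+\mathcal D\log|\tilde f|^2)\,\sigma,\qquad \mathbb EZ_f=(N+\mathcal D\log Q)\,\sigma.\tag{1}$$

**Lemma 2.1.** *(i) If $f$ is $\varepsilon$-uniform and $\varepsilon N\le1$, then a constant multiple of $f$ has $|Q-1|\le2\varepsilon N$.*

*(ii) If $|Q-1|\le\delta\le\frac12$, then $f$ is $6N\delta$-uniform.*

*Proof.* (i) Since $\mathbb EZ_f$ has no atoms, $Q>0$. Green's formula gives
$$\log Q(z)-\int\log Q\,d\sigma=\int\log d(z,w)^2\ \mathcal D\log Q(w)\,d\sigma(w).$$
As $\int|\log d(z,w)^2|\,d\sigma(w)=1$, the right side has modulus at most $\varepsilon N$.

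(ii) On the unit circle, and hence on every great circle, $Q$ is a trigonometric polynomial of degree at most $N$. Bernstein's inequality gives $|\nabla Q|\le N\delta$ and $|\mathcal DQ|\le2N^2\delta$. Therefore $|\mathcal D\log Q|\le6N^2\delta$. ∎

From now on, a given $e^{-k}$-uniform polynomial is scaled so that $|Q-1|\le2Ne^{-k}$. The next lemma is our quantitative form of Calabi rigidity.

**Lemma 2.2.** *Suppose that $|Q-1|\le\delta\le1$. Then $|K-K_0|\le2^N\delta$ everywhere. If $0<S<1$ and $\delta e^{N\Lambda(S)}\le1$, then*
$$|K(z,w)-K_0(z,w)|\le3\big(\delta e^{N\Lambda(S)}\big)^{1-d(z,w)/S}\qquad\text{for }d(z,w)\le S.$$

*Proof.* By continuity and a rotation, we may take $z=e^y$ and $w=e^{-y}$, where $\tanh y=d(z,w)$. Consider
$$G(\zeta)=2^{-N}\,\mathbb E f(\zeta)\overline{f(1/\bar\zeta)}-1.$$
This is a Laurent polynomial with exponents in $[-N,N]$. For $|\zeta|=e^t$,
$$G(\zeta)=(\cosh t)^N\,(K-K_0)(\zeta,1/\bar\zeta).$$
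Thus $|G|\le\delta$ on the unit circle. The maximum principle gives $|G(e^y)|\le\delta e^{Ny}$, which proves the first bound.

Now let $\tanh Y=S$. Since $|K-K_0|\le3$, the three circles theorem gives
$$|G(e^y)|\le3\,\delta^{1-y/Y}(\cosh Y)^{Ny/Y}.$$
By convexity, $\log\cosh y\ge\log\cosh Y-(Y-y)S$. Hence
$$\tfrac yY\log\cosh Y-\log\cosh y\le(1-\tfrac yY)(YS-\log\cosh Y)=(1-\tfrac yY)\Lambda(S).$$
Finally, $y/Y\le d(z,w)/S$ because $\operatorname{artanh}$ is convex on $[0,1)$. ∎

We record some elementary estimates. If $Q\le2$, then
$$\sum_j\mathbb E|\beta_j|^2=(N+1)\int Q\,d\sigma\le2(N+1).\tag{2}$$
The event $\Omega=\{\max_j|\beta_j|\le N^2\}$ then has $\mathrm{Prob}(\Omega^c)\le e^{-N^3/3}$, and $|\tilde f|\le N^3$ on $\Omega$.

Write $q=|z|^2/(1+|z|^2)$ and $b_j(q)=\binom Njq^j(1-q)^{N-j}=|\tilde e_j(z)|^2$. If the $\beta_j$ are independent with variances $a_j$, then $Q=\sum a_jb_j(q)$.

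Define $\phi,\phi_j\in[0,\frac\pi2]$ by $q=\sin^2\phi$ and $j/N=\sin^2\phi_j$. The inequality of arithmetic and geometric means gives $b_j(q)/b_j(j/N)\le\cos^{2N}(\phi-\phi_j)$. Therefore
$$b_j(q)\le e^{-N(\phi-\phi_j)^2}\le e^{-N(q-j/N)^2}.\tag{3}$$
We also have
$$\Big|\sum_jb_j(q)e^{ij\theta}\Big|=|1-q+qe^{i\theta}|^N\le e^{-2Nq(1-q)\sin^2(\theta/2)}.\tag{4}$$
Finally put $W_j=\binom Njr^{2j}$. Since $\frac1{N+1}\le b_j(j/N)\le1$,
$$\log W_j=Ng(j/N)+O(\log N).\tag{5}$$

## 3. Large deviations of the logarithm of a Gaussian polynomial

**Lemma 3.1.** *Let $2\log N\le k\le N$. There is an integer $n\ge ck$ such that every $e^{-k}$-uniform $f$ satisfies*
$$\mathbb E\exp\Big(n\int\log^-|\tilde f|\,d\sigma\Big)\le5^n.$$

*Proof.* We have $|Q-1|\le e^{-k/3}$ and $\Lambda(S)\le S^2$. Lemma 2.2 with $S=\sqrt{k/6N}$ gives $|K-K_0|\le3e^{-k/12}$ at distances up to $S/2$.

Let $z_1,\dots,z_n$ be the points of $10N^{-1/2}(\mathbb Z+i\mathbb Z)$ in $B(0,S/4)$, so that $ck\le n\le Ck$. Then
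$$|K(z_l,z_{l'})|\le e^{-N|z_l-z_{l'}|^2/8}+3e^{-k/12}.$$
Put $X_l=\tilde f(z_l)$. The covariance matrix of the $X_l$ has diagonal entries at least $\frac34$ and absolute off-diagonal row sums at most $\frac14$. Its eigenvalues are thus at least $\frac12$, and each subfamily $(X_l)_{l\in A}$ has density at most $(2/\pi)^{|A|}$. Hence
$$\mathbb E\prod_l\max(1,|X_l|^{-1})\le\sum_{A\subset\{1,\dots,n\}}\mathbb E\prod_{l\in A}\frac{\mathbf 1_{|X_l|\le1}}{|X_l|}\le\sum_A4^{|A|}=5^n.$$
The same bound holds for every rotation of the set $\{z_l\}$. Average over SU(2) and apply Jensen's inequality. ∎

For the sharp constants we use points on the boundary of the hole.

**Lemma 3.2.** *Let $Q\le2$ and $|z_1|=\dots=|z_n|=r$. Suppose that for every $\theta$ the covariance matrix of $(f(e^{i\theta}z_l))_l$ has determinant at least $\Gamma>0$. Then*
$$\mathrm{Prob}(Hole_r)\le N^{6n}\Gamma^{-1}+e^{-N^3/3}.$$

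*Proof.* Put $\gamma=2-2/N$. On $Hole_r\cap\Omega$ we have $|f|\le e^{CN}$ on $|z|=r$. The mean of $\log|f|$ over this circle is then $\log|f(0)|\le2\log N$. By Jensen's inequality,
$$\mathbf 1_{Hole_r\cap\Omega}\le N^{4n}\int_0^{2\pi}\prod_l\frac{\mathbf 1\{|f(e^{i\theta}z_l)|\le e^{CN}\}}{|f(e^{i\theta}z_l)|^{\gamma}}\,\frac{d\theta}{2\pi}.$$
The joint density of these $n$ values is at most $\pi^{-n}\Gamma^{-1}$. The integral of $|\zeta|^{-\gamma}$ over $|\zeta|\le e^{CN}$ is $\pi Ne^{2C}$. Taking expectations proves the lemma. ∎

**Lemma 3.3.** *Let the $\beta_j$ be independent with variances $a_j$, and let $|Q-1|\le\frac12$. For every set $A$ of indices with $a_j>0$,*
$$e^{-1}\prod_{j=1}^N\frac1{1+2N^2a_jW_j}\le\mathrm{Prob}(Hole_r)\le\prod_{j\in A}\frac{N^6}{a_jW_j}+e^{-N^3/3}.$$

*Proof.* Note that $a_0=Q(0)\ge\frac12$. There is a hole if $|\beta_0|^2\ge a_0$ and $|\beta_j|^2W_j<a_0/N^2$ for all $j\ge1$. The lower bound follows from $1-e^{-t}\ge t/(1+t)$.

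Let $n=|A|$. The mean of $|\det(\omega_l^{\,j})_{l\le n,\,j\in A}|^2$ over the torus $|\omega_l|=1$ is $n!$. Choose $\omega_l$ for which this quantity is at least $1$, and put $z_l=r\omega_l$. Discarding the terms with $j\notin A$ decreases the covariance matrix. So Lemma 3.2 applies with $\Gamma=\prod_{j\in A}a_jW_j$. ∎

## 4. Key lemmas for the examples

Our examples change the variances $a_j$ substantially while barely changing $\sum a_jb_j$. The first lemma removes most of the coefficients. Put $L=\sqrt{k/N}$, and say that $j$ lies in the *cell* numbered $\lfloor\phi_j/L\rfloor$.

**Lemma 4.1.** *Let $2\log N\le k\le N$ and $a_j\in[0,1]$. There are $a_j'\ge0$, vanishing wherever $a_j$ does, such that $\sum a'_j=\sum a_j$, at most $Ck$ of the $a_j'$ are nonzero in each cell, and*
$$\sup_q\Big|\sum_j(a_j'-a_j)b_j(q)\Big|\le e^{-5k}.$$

*Proof.* Fix the cell numbered $\nu$. Put $\phi_*=(\nu+\frac12)L$, and let $j$ lie in this cell. By (3), $b_j\le e^{-6k}$ when $|\phi-\phi_*|\ge3L$.

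For complex $\phi$ with $|\phi-\phi_*|\le9L$,
$$|b_j(\sin^2\phi)|\le(|\sin\phi|^2+|\cos\phi|^2)^N=\cosh^N(2\operatorname{Im}\phi)\le e^{162k}.$$
Let $T_j$ be the Taylor polynomial of $b_j(\sin^2\phi)$ at $\phi_*$ of degree $\lceil170k\rceil$. By Cauchy's estimates, $|b_j-T_j|\le e^{-6k}$ when $|\phi-\phi_*|\le3L$.

By Carathéodory's theorem, we can replace the weights in this cell by nonnegative weights on at most $Ck$ points of their support, preserving both $\sum a_j$ and $\sum a_jT_j$. Do this in every cell. The total error is at most $2(N+1)e^{-6k}\le e^{-5k}$. ∎

The next two lemmas give the exact threshold in Theorem 1.3.

**Lemma 4.2.** *Let $\ell\le N$, and let $u\in\mathbb R^{N+1}$ satisfy $\sum_ju_jp(j)=0$ for all polynomials $p$ of degree less than $\ell$. Then*
$$\sup_q\Big|\sum_ju_jb_j(q)\Big|^2\le\frac{N!^2}{(N+\ell)!\,(N-\ell)!}\sum_ju_j^2.$$

*Proof.* The Hahn polynomials
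$$H_n(j)=\sum_{i=0}^n\frac{(-n)_i(n+1)_i(-j)_i}{i!^2\,(-N)_i},\qquad0\le n\le N,$$
are orthogonal for counting measure on $\{0,\dots,N\}$. Their norms are [KLS, §9.5]
$$\|H_n\|^2=\frac{(N+n+1)!\,(N-n)!}{(2n+1)\,N!^2}.$$
Since $\sum_j(-j)_i\,b_j(q)=(-N)_i\,q^i$, the sum $\sum_jH_n(j)b_j(q)$ is the Legendre polynomial $P_n(1-2q)$. It therefore has modulus at most $1$.

Expand $u$ in the $H_n$ with $n\ge\ell$. The Cauchy–Schwarz inequality gives the bound $\|u\|^2\sum_{n\ge\ell}\|H_n\|^{-2}$. This sum telescopes: $\|H_n\|^{-2}=t_n-t_{n+1}$, where $t_n=N!^2/((N+n)!(N-n)!)$ and $t_{N+1}=0$. ∎

**Lemma 4.3.** *Let $s>0$, $0<y<1$ and $\rho=\sqrt{y(1-y)}-s/2>0$. Every real polynomial $p$ of degree less than $sN$ satisfies*
$$\Big|\sum_j(-1)^jb_j(y)p(j)\Big|\le2e^{-N\rho^2}\max_{0\le j\le N}|p(j)|.$$

*Proof.* Let $T=z\frac d{dz}$, and consider the unit vectors $v_\pm=(\sqrt{1-y}\pm\sqrt y\,z)^N$. The sum equals $\langle p(T)v_+,v_-\rangle$, and $\|p(T)\|=\max_j|p(j)|$.

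We pass to the rotated orthonormal basis
$$2^{-N/2}\sqrt{\tbinom Ni}\,(1+z)^i(1-z)^{N-i},\qquad 0\le i\le N.$$
In this basis $T$ is tridiagonal, because $2z=(1+z)-(1-z)$. The squared coordinates of $v_\pm$ are $b_i\big(\frac12\pm\sqrt{y(1-y)}\big)$.

Let $v_+'$ be the part of $v_+$ with $i\ge\frac{1+s}2N$, and let $v_-'$ be the part of $v_-$ with $i\le\frac{1-s}2N$. Hoeffding's inequality gives $\|v_\pm-v_\pm'\|\le e^{-N\rho^2}$. Since $p(T)$ changes $i$ by less than $sN$, we have $\langle p(T)v_+',v_-'\rangle=0$. The bound follows. ∎

## 5. Main Results

*Proof of Theorem 1.1.* (i) We may assume $k\le N$. Choose smooth functions $\varphi_-\le\mathbf 1_{B(0,r)}\le\varphi_+$ with $\int(\varphi_+-\varphi_-)\,d\sigma\le\Delta/2$. By (1),
$$\int\varphi_\pm\,dZ_f-N\int\varphi_\pm\,d\sigma=2\int\log|\tilde f|\ \mathcal D\varphi_\pm\,d\sigma .$$
So the deviation forces $\int\big|\log|\tilde f|\big|\,d\sigma\ge2cN$. On $\Omega$ this implies $\int\log^-|\tilde f|\,d\sigma\ge cN$. By Lemma 3.1 the probability is at most $(5e^{-cN})^n+e^{-N^3/3}$, which proves (i).

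(ii) For $k\ge N$, take $f=\psi_N$ and use Lemma 3.3. For $k\le N$, apply Lemma 4.1 with all $a_j=1$.

Give each $j$ with $a_j'>0$ a label $\lambda(j)$, consisting of its cell number modulo $6$ and its rank among the surviving indices of its cell. Number the labels $1,\dots,n$, so that $n\le Ck$. With independent standard complex Gaussians $\xi_0,\dots,\xi_n$, put
$$f=e^{-2k}\xi_0+\sum_j\sqrt{a_j'}\,\xi_{\lambda(j)}e_j=e^{-2k}\xi_0+\sum_{\lambda=1}^n\xi_\lambda f_\lambda .$$

If $i\ne j$ share a label, then $|\phi_i-\phi_j|\ge5L$, and (3) gives $\sqrt{b_ib_j}\le e^{-6k}$. Hence
$$|Q-1|\le e^{-4k}+e^{-5k}+(N+1)^2e^{-6k}.$$
By Lemma 2.1, $f$ is $e^{-k}$-uniform.

On $B(0,r)$ we have $|f_\lambda|^2\le2(1+r^2)^N$. So there is a hole whenever $|\xi_0|\ge1$ and
$$|\xi_\lambda|^2<\frac{e^{-4k}}{2n^2(1+r^2)^N}\qquad(1\le\lambda\le n).$$
This event has probability at least $e^{-CNk}$. ∎

*Proof of Theorem 1.2.* The optimal spacing between nonzero coefficients near $j=xN$ will be
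$$h(x)=\pi\sqrt{2Nx(1-x)/k}.$$
Note that $N\int_0^1g^+/h\,dx=J(r)\sqrt{Nk}$. Fix a small $\eta>0$.

**Upper bound.** Take any sequence of $e^{-k}$-uniform polynomials with independent coefficients, and let $a_j$ be their variances.

Apply Lemma 2.2 with $S=(1-\eta)\sqrt{2k/N}$. Since $N\Lambda(S)\sim(1-\eta)^2k$ and $\log N=o(k)$, we get
$$|K-K_0|\le3e^{-\eta^2k}=O(1/N)\quad\text{at distances up to }(1-2\eta)\sqrt{2k/N}.$$

Let $q=j/N\in[\eta,1-\eta]$, and let $z>0$ correspond to $q$. Put $\Theta=(1-2\eta)\,2\pi/h(q)$, which tends to $0$. Since $d(ze^{i\theta},z)\le\sqrt{q(1-q)}\,|\theta|$, the last estimate applies for $|\theta|\le\Theta$ to
$$K(ze^{i\theta},z)=\sum_la_lb_l(q)e^{il\theta}.$$
The function $(1-|\theta|/\Theta)^+$ has a nonnegative Fourier transform and integral $\Theta$. Together with (4), this gives
$$\Theta\,a_jb_j(q)\le\int_{-\Theta}^\Theta\Big(1-\frac{|\theta|}\Theta\Big)e^{-ij\theta}K(ze^{i\theta},z)\,d\theta\le(1+o(1))\sqrt{\frac{2\pi}{Nq(1-q)}}.$$
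By Stirling's formula, $b_j(q)\sim(2\pi Nq(1-q))^{-1/2}$. Therefore
$$a_j\le(1+3\eta)\,h(j/N).\tag{6}$$

Next, the measures $\frac1{N+1}\sum a_j\delta_{j/N}$ converge weakly to Lebesgue measure on $[0,1]$. Indeed, the probability densities $(N+1)b_j$ concentrate at $j/N$ uniformly in $j$. So for continuous $\varphi$, by (2),
$$\frac1{N+1}\sum_ja_j\varphi(j/N)=\int_0^1\varphi\,Q\,dq+o(1)=\int_0^1\varphi\,dq+o(1).$$

Let $A$ be the set of $j$ with $\eta\le j/N\le x_r-\eta$ and $a_j\ge1/N$. The indices with $a_j<1/N$ carry negligible mass, so (6) gives
$$\sum_{j\in A}g(j/N)\ge\frac1{1+3\eta}\sum_{j\in A}a_j\frac{g(j/N)}{h(j/N)}=\frac{1+o(1)}{1+3\eta}\,N\int_\eta^{x_r-\eta}\frac gh\,dx.$$
By (5), $\log(a_jW_j/N^6)\ge(1-o(1))Ng(j/N)$ on $A$. Apply Lemma 3.3 and then let $\eta\to0$.

**Lower bound.** Cut $[\eta,1-\eta]$ into intervals $I_1,\dots,I_M$ of a common length $\rho<\eta/2$, independent of $N$. Let $I_\mu'$ be the $\rho$-neighborhood of $I_\mu$. Take $\rho$ so small that on each $I_\mu'$ the function $h$ varies by a factor of at most $1+\eta$, and $g^+$ varies by at most $\eta$. Let $I_0$ and $I_{M+1}$ be the two remaining half-lines.

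With $X$ a standard real Gaussian, put
$$\chi_\mu(x)=\mathrm{Prob}\big(x/N+(Nk)^{-1/4}X\in I_\mu\big).$$
These functions sum to $1$. Call a quantity *negligible* if it is at most $N^Ce^{-c\sqrt{Nk}}$. Such a quantity is $o(e^{-5k})$. In particular, $\chi_\mu(j)$ is negligible when $j/N$ is a fixed distance away from $I_\mu$.

For $1\le\mu\le M$ let $h_\mu=\lfloor(1-\eta)\min_{I_\mu'}h\rfloor$, which tends to infinity. We claim that, uniformly in $q$,
$$\sum_j\chi_\mu(j)\,(h_\mu\mathbf 1_{h_\mu\mid j}-1)\,b_j(q)=o(e^{-(1+\eta)k}).\tag{7}$$

If $q\notin I_\mu'$, then for each $j$ either $\chi_\mu(j)$ or, by (3), $b_j(q)$ is negligible. So let $q\in I_\mu'$. Write
$$\chi_\mu(x)=\int\hat\chi(t)e^{ixt}\,dt,\qquad|\hat\chi(t)|\le N\exp\Big(-\frac{N^2t^2}{2\sqrt{Nk}}\Big).$$
The left side of (7) equals
$$\sum_{\nu=1}^{h_\mu-1}\int\hat\chi(t)\big(1-q+qe^{i(t+2\pi\nu/h_\mu)}\big)^N\,dt.$$
The range $|t|\ge\pi\eta/(2h_\mu)$ contributes a negligible amount. For the other $t$, the angle $t+2\pi\nu/h_\mu$ is at distance at least
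$$\Big(1-\frac\eta4\Big)\frac{2\pi}{h_\mu}\ge\Big(1+\frac{3\eta}4\Big)\frac{2\pi}{h(q)}$$
from $2\pi\mathbb Z$. Since $\frac12Nq(1-q)(2\pi/h(q))^2=k$, estimate (4) bounds the $N$-th power by $e^{-(1+3\eta/2-o(1))k}$. As $\log N=o(k)$, this proves (7).

Now let $(a_j)$ be the sum of the following $M+2$ sequences.

- For $1\le\mu\le M$, take $h_\mu\chi_\mu(j)\mathbf 1_{h_\mu\mid j}$, restricted to those $j$ with $j/N$ within $\eta\rho$ of $I_\mu$. It has at most $(1+2\eta)N\rho/h_\mu+1$ nonzero terms.
- For $\mu=0$ and $\mu=M+1$, restrict $\chi_\mu(j)$ to those $j$ with $j/N$ within $\eta$ of $I_\mu$, and apply Lemma 4.1. Only $O(\sqrt{\eta N/k})$ cells are involved, so $O(\sqrt{\eta Nk})$ nonzero terms remain.

The restrictions cause negligible errors. Hence $f=\sum\sqrt{a_j}\,\alpha_je_j$ has $|Q-1|\le e^{-(1+\eta)k}$, and it is $e^{-k}$-uniform by Lemma 2.1. It has $O(\sqrt{Nk})$ terms, and
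$$\sum_{j:\,a_j>0}g^+(j/N)\le\big(J(r)+O(\sqrt\eta)\big)\sqrt{Nk},$$
where the implied constants depend only on $r$. By (2) and (5),
$$\log(1+2N^2a_jW_j)\le Ng^+(j/N)+C\log N.\tag{8}$$
Apply the lower bound in Lemma 3.3 and then let $\eta\to0$. ∎

*Proof of Theorem 1.3.* (i) If $r<1$, fix $x\in(x_r,1)$ close to $x_r$ and put $n=\lceil xN\rceil$. If $r\ge1$, put $x=1$ and $n=N+1$. In both cases $W_j\le e^{-cN}$ for $j\ge n$.

We claim that $|K-K_0|\le e^{-cN}$ for all pairs of points in the cap $\{q\le x\}$. For $r\ge\frac12$ this is the first bound of Lemma 2.2. For $r<\frac12$ the cap has chordal diameter $2\sqrt{x(1-x)}$. As $x$ is close to $x_r$, we can choose $S<1$ larger than this diameter with $\Lambda(S)<\kappa$, and the second bound applies.

Take Fourier coefficients of $K-K_0$ on the circles $q=i/N$ and $q=j/N$, passing to a limit at the poles. Since $b_j(j/N)\ge\frac1{N+1}$, we obtain
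$$|\mathbb E\beta_i\bar\beta_j-\delta_{ij}|\le e^{-cN}\qquad(i,j<n).\tag{9}$$

For the upper bound, let $\omega=e^{2\pi i/n}$ and $z_l=r\omega^l$. Then
$$f(e^{i\theta}z_l)=\sum_{j<n}\omega^{jl}e^{ij\theta}\sqrt{W_j}\,\beta_j',\qquad\beta_j'=\beta_j+\sum_{\nu\ge1}e^{i\nu n\theta}\sqrt{\frac{W_{j+\nu n}}{W_j}}\,\beta_{j+\nu n},$$
where terms with index above $N$ are zero. We have $W_{j+n}\le W_jW_n$. So by (2) and (9), the covariance matrix of $\beta'$ has eigenvalues at least $\frac12$. Lemma 3.2 therefore applies with
$$\Gamma=(n/2)^n\prod_{j<n}W_j=\exp\Big(N^2\int_0^xg+o(N^2)\Big).$$
If $r<1$, we now let $x\downarrow x_r$. This gives the upper bound.

For the lower bound, consider the event
$$1\le|\beta_0|\le2,\qquad|\beta_j|\le\frac{\min(1,W_j^{-1/2})}{2N}\quad(1\le j<n).$$
By (9), the density of $(\beta_j)_{j<n}$ on this set is at least $(2\pi)^{-n}e^{-10}$. By (5), the event has probability at least $e^{-(I(r)+o(1))N^2}$.

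Condition on any such values. By (2) and (9), each remaining $\beta_j$ is then Gaussian with mean $O(\sqrt N)$ and variance $O(N)$. With conditional probability at least $\frac12$, all of them have modulus at most $N$. In that case
$$\sum_{j\ge1}|\beta_j|\sqrt{W_j}\le\tfrac12+N^2e^{-cN}<|\beta_0|,$$
so there is a hole.

(ii) Choose $s\in(0,s_r)$ with $\Lambda(s)>\kappa$. Choose a closed interval $Y\subset(0,x_r)$ of positive length on which $2\sqrt{y(1-y)}>s$. Put
$$\chi_j=(N+1)\int_Yb_j(y)\,dy\in[0,1],\qquad u_j=(-1)^j\chi_j.$$
Let $p$ be the orthogonal projection of $u\in\mathbb R^{N+1}$ onto the polynomials of degree less than $sN$. Lemma 4.3 gives
$$\|p\|^2=\langle u,p\rangle\le e^{-cN}\|p\|,$$
so $\|p\|\le e^{-cN}$. Define
$$a_j=1+\frac{u_j-p(j)}{1+\|p\|}\in[0,2],\qquad f=\sum_j\sqrt{a_j}\,\alpha_je_j .$$
Apply Lemma 4.2 to $u-p$ with $\ell=\lceil sN\rceil$. By Stirling's formula, $|Q-1|\le e^{-N\Lambda(s)+o(N)}$. Hence $f$ is $e^{-\kappa N}$-uniform.

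Now let $j$ be odd, with $j/N$ in the middle third of $Y$. By (3), $1-\chi_j\le e^{-cN}$, so $a_j$ is exponentially small. Since $g$ is bounded below by a positive constant on $Y$, the bound (8) improves by $cN$ for each such $j$. There are at least $cN$ of these indices. Lemma 3.3 gives $\mathrm{Prob}(Hole_r)\ge e^{-(I(r)-c)N^2}$.

(iii) In $\psi_N$, replace $\alpha_N$ by $\alpha_0$. Then
$$|Q-1|\le\frac{2|z|^N}{(1+|z|^2)^N}\le2^{1-N},$$
so the new polynomial is $e^{-\kappa N}$-uniform. The product of its zeros has modulus $1$. A hole of radius $r\ge1$ would therefore put every zero on the unit circle. That forces $|\alpha_1|=|\alpha_{N-1}|$, which has probability zero. ∎

## 6. Generalization to m dimensions

Call a Gaussian polynomial of degree at most $N$ in $m$ variables $\varepsilon$-uniform if its mean zero current on $\mathbb{CP}^m$ lies between $1-\varepsilon$ and $1+\varepsilon$ times that of the SU($m+1$) polynomial. We determine the order of the decay in this setting, but not the constants.

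**Theorem 6.1.** *Fix $m\ge1$ and $r>0$. For large $N$ and $k\ge2\log N$, the supremum over $e^{-k}$-uniform $f$ of the probability that $f$ has no zeros in $B(0,r)\subset\mathbb C^m$ lies between $e^{-CN\min(k,N)^m}$ and $e^{-cN\min(k,N)^m}$.*

*Proof.* Define $\tilde f$, $K$ and $Q$ as before. If $f$ is $\varepsilon$-uniform, then $\log Q$ has bounded Laplacian, so $Q>0$. When $Q>0$, uniformity can be checked on projective lines. Any two points lie on such a line. So Lemmas 2.1 and 2.2 remain valid, with $C\varepsilon N$ in place of $2\varepsilon N$.

For the upper bound we may assume $k\le N$. In Lemma 3.1 use a lattice in $\mathbb C^m$ of spacing $C_mN^{-1/2}$. This supplies $n\ge ck^m$ points. Outside an event of probability $e^{-cN^{m+2}}$, all the coefficients $\beta_j$ are at most $N^{m+1}$ in modulus. If there is a hole, then for $|z|<r$ the mean of $\log|\tilde f(e^{i\theta}z)|$ over $\theta$ is
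$$\log|f(0)|-\tfrac N2\log(1+|z|^2).$$
Hence $\int\log^-|\tilde f|\,d\sigma\ge cN$, and the upper bound follows as in Theorem 1.1.

For the lower bound fix a small $c_0>0$. If $k\ge c_0N$, use the SU($m+1$) polynomial, whose hole probability is at least $e^{-CN^{m+1}}$ [SZZ, Theorem 1.4].

Let $k<c_0N$. For a multi-index $j=(j_0,\dots,j_m)$ with sum $N$, and for $t$ with $\sum t_i^2=1$, put $b_j(t)=\binom Nj\prod t_i^{2j_i}$. As in (3) and Lemma 4.1,
$$b_j(t)\le e^{-N|t-\sqrt{j/N}|^2}\quad(\text{all }t_i\ge0),\qquad|b_j(t)|\le(1+2|\operatorname{Im}t|^2)^N\quad(t\text{ complex}).$$
Use stereographic coordinates on the nonnegative part of the real sphere. They are bi-Lipschitz there and extend holomorphically to a fixed complex neighborhood. Take as cells the coordinate cubes of side $L=\sqrt{k/N}$, and assign $j$ to the cell containing $\sqrt{j/N}$.

The first bound gives $b_j\le e^{-(m+5)k}$ outside a polydisk of radius $CL$ about the center of that cell. If $c_0$ is small, the second gives $|b_j|\le e^{Ck}$ on the polydisk of three times this radius. So on the smaller polydisk, $b_j$ is within $e^{-(m+5)k}$ of a Taylor polynomial of degree $O(k)$. As in Lemma 4.1, we can replace the weights $1$ by weights with $O(k^m)$ nonzero terms in each cell.

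Label each surviving index by its rank in its cell and by the position of the cell modulo a large fixed integer. Define $f$ as in the proof of Theorem 1.1(ii). Then
$$|Q-1|\le e^{-4k}+CN^{2m}e^{-(m+5)k},$$
so $f$ is $e^{-k}$-uniform. It depends on $O(k^m)$ Gaussians besides $\xi_0$. There is a hole if $|\xi_0|\ge1$ and each of the others has modulus below $e^{-CN}$. This has probability at least $e^{-CNk^m}$. ∎
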